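# Polynomial-Size Formulations of the Traveling Salesman Polytope Need Ω(N log N / log log N) General Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every mixed-integer linear formulation of the $N$-city traveling salesman polytope with polynomially many inequalities has $\Omega(N\log N/\log\log N)$ integer variables. The constraints must be independent of the costs, but the ranges of the integer variables and the sizes of the coefficients are unrestricted. Cevallos, Weltge and Zenklusen proved a lower bound of $\Omega(N/\log N)$ and an upper bound of $O(N\log N)$, so our bound is optimal to within a factor $O(\log\log N)$. It also applies to the state-action frequency polytope of tours in the Markov decision embedding of Filar and Krass, when their perturbation is at most $1/(4N^2)$.

## 1. Introduction

In this paper we prove a superlinear lower bound on the number of integer variables in compact formulations of the Traveling Salesman Problem (TSP, for short).

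Filar and Krass [4] embedded the TSP in a perturbed Markov Decision Process. In their program (MP2), continuous state-action frequencies exclude subtours, while $N(N-1)$ integer variables make the policy deterministic. They left open what can be gained from such programs. One precise form of that question is how much of the work the continuous variables can take over. Theorem 5.1 shows that, for an absolute constant $c_0>0$ and large $N$, every cost-independent formulation with at most $M$ inequalities, where $N\le M\le 2^{N^{c_0}}$, has at least
$$c_0\,\frac{N\log N}{\log\log M}$$
integer variables. This compares with earlier work as follows.

- Formulations without integer variables have exponential size, by Fiorini et al. [5] and Rothvoss [12].
- The closest work is that of Cevallos, Weltge and Zenklusen [3], who built on Hildebrand, Weismantel and Zenklusen [7]. They proved the bound $\Omega(N/\log N)$, for sizes up to $2^{cN}$. They also gave a formulation of size $O(N^4)$ with $O(N\log N)$ integer variables, and remarked that they knew no polynomial-size one with $o(N\log N)$.
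- The method of [3] converts the whole formulation into an approximate linear one and compares sizes. This cannot give a superlinear bound, since dynamic programming provides an exact linear formulation of size $2^NN^{O(1)}$.
- If every feasible point is required to project to a single tour, the parity argument of Lubin, Vielma and Zadik [8] gives $\Omega(N\log N)$ at once. As in [3], we allow feasible points to project to mixtures of tours, which does not change any optimal value.

The proof has three parts. In Section 3 we pass to a large family of tours on which the obstructions to rounding the integer variables split into contributions of single short blocks of the tour. In Section 4 we show that in every large family a pair of cities can be moved from one end of a fixed path to the other. In Section 5 we combine these moves into a hard face of the polytope, and round a violating point without breaking the fixed paths.

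## 2. Definitions and Preliminaries

A *tour* is a Hamiltonian cycle of the complete undirected graph on $E=\{1,\dots,N\}$, and $\chi_T$ is the incidence vector of the tour $T$.

A *formulation* consists of a polyhedron $\mathcal P$, given by at most $M$ inequalities and any number of equations, together with affine maps $x$ into $\mathbb R^{\binom N2}$ and $z$ into $\mathbb R^k$. A point $v\in\mathcal P$ is *feasible* if $z(v)\in\mathbb Z^k$. We require:

(F1) For every tour $T$ there is a feasible point $v_T$ with $x(v_T)=\chi_T$.

(F2) For every feasible $v$, the vector $x(v)$ is within $1/N$, in the maximum norm, of the convex hull of the $\chi_T$.

We call $k$ the number of integer variables. The exact formulations of [3] satisfy these conditions. So do exact formulations of the asymmetric TSP, once orientations are forgotten. The tolerance in (F2) accommodates the perturbation of [4].

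Besides the Sauer–Shelah lemma and standard facts about entropy, we shall use two known results.

**Theorem 2.1** (Reis and Rothvoss [11]) *Let $B\subset\mathbb R^d$ be a convex body, let $\Lambda$ be a lattice of rank $d$, and let $\rho$ be the least number with $\Lambda+\rho B=\mathbb R^d$. Then there is an orthogonal projection $\Pi$ of rank $i\ge1$ such that $\Pi\Lambda$ is a lattice and*
$$\frac{\operatorname{vol}_i(\Pi B)}{\det(\Pi\Lambda)}\le\left(\frac{C\log^3(2d)}{\rho}\right)^i,$$
*where $C$ is an absolute constant.*

**Theorem 2.2** (Braun, Fiorini, Pokutta and Steurer [2, Section 3]) *The matrix with entries $(1-|S\cap S'|)^2+2$, indexed by $S,S'\subseteq\{1,\dots,n\}$, has nonnegative rank $2^{\Omega(n)}$.*

Logarithms are natural, $H$ denotes entropy, and $\|\cdot\|$ denotes total variation distance. If $X$ takes values in a finite set $\Omega$, its *deficiency* given $Y$ is
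$$\operatorname{def}(X\mid Y)=\log|\Omega|-H(X\mid Y).$$
Deficiency is nonnegative and obeys the chain rule. Further conditioning on $Z$ increases it by an amount between $0$ and $H(Z)$. Since $t\log t\ge-1$,
$$\mathbb E\log^+\big(|\Omega|\Pr(X\mid Y)\big)\le\operatorname{def}(X\mid Y)+1.\tag{2.1}$$
If a second law of $(X,Y)$ is at most twice the first, then its relative entropy from the first is at most $\log2$. By (2.1), its deficiency satisfies
$$\operatorname{def}'(X\mid Y)\le2\operatorname{def}(X\mid Y)+3.\tag{2.2}$$

We shall read tours as words. A *letter* is an ordered pair of cities, so the alphabet $\Sigma$ has size $Q=N^2$. Let $\gamma>0$ be a small absolute constant, to be fixed in Section 5. Let $\ell=2^J$ be the largest power of two not exceeding $N^\gamma$, and put $m=\lfloor N/(2\ell)\rfloor$. List each tour from city 1 in an arbitrarily chosen direction. Its first $2m\ell$ cities form $m$ consecutive *blocks*, each containing a word of $\ell$ letters.

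Throughout, $N$ is sufficiently large. The exponents in bounds of the form $\ell^{O(1)}$ never depend on $\gamma$.

## 3. Localizing the Integer Variables

In this section $F_0$ is any nonempty set of tours and $\zeta:F_0\to\mathbb Z^k$ is any map, with $k\le N^2$. Put $q=\log^4N$.

For nonempty $X\subseteq F_0$, let $V(X)$ be the linear span of the differences of points of $\zeta(X)$, and write $\dim X=\dim V(X)$. We call $X$ *full* if $e+\operatorname{conv}\zeta(X)$ contains an integer point for every $e\in V(X)$. Every set of one or two tours is full.

**Lemma 3.1** *If $|X'|q^{-\dim X'}\le|X|q^{-\dim X}$ for all nonempty $X'\subseteq X$, then $X$ is full.*

**Proof:** We may assume that $0\in\zeta(X)$ and $\dim X\ge1$. Apply Theorem 2.1 in $V(X)$ to $B=\operatorname{conv}\zeta(X)$ and $\Lambda=\mathbb Z^k\cap V(X)$. If $\rho\le1$, then $X$ is full.

Suppose that $\rho>1$. The set $\rho\Pi B$ contains a fundamental domain of $\Pi\Lambda$. The translates of this domain by the lattice points of $\Pi B$ are disjoint and lie in $(1+\rho)\Pi B$. Hence there are at most $(2C\log^3(2k))^i<q^i$ such points. Some fiber $X'$ of $\Pi\zeta$ therefore has $|X'|>q^{-i}|X|$ and $\dim X'\le\dim X-i$, contradicting the hypothesis. □

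We now choose a nonempty $F\subseteq F_0$ that maximizes $|F|q^{-2\dim F}$. This is a subspace version of the choice of a spread subfamily in [1]. Clearly $|F|\ge q^{-2k}|F_0|$.

For nonempty $X\subseteq F$, let $W(X)$ be the orthogonal complement of $V(X)$ in $V(F)$. Thus $W(X)$ consists of those $f\in V(F)$ for which $\langle f,\zeta(T)\rangle$ is constant on $X$. By maximality,
$$|X|\,q^{2\dim W(X)}\le|F|.\tag{3.1}$$
Let $T$ be uniform in $F$. If $Y$ is a partition of $F$ and $Y(T)$ is the class of $T$, then (3.1) gives
$$\mathbb E\dim W(Y(T))\le H(Y).\tag{3.2}$$

**Lemma 3.2** *For every set $U$ of blocks there is a partition $Y_U$ of $F$ into full sets such that tours in the same class have the same words in $U$, and $H(Y_U)\le(|U|+1)\ell^2$.*

**Proof:** First partition $F$ according to the words in $U$. From each class $X$, successively remove sets $X_1,X_2,\dots$, where $X_i$ maximizes $|X_i|q^{-\dim X_i}$ among the nonempty subsets of the remaining set $Z_i$. Each $X_i$ is full by Lemma 3.1.

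Comparison with $Z_i$ itself gives $|X_i|q^{\dim W(X_i)}\ge|Z_i|$. With (3.1), this yields $|X_i|\ge|Z_i|^2/|F|$. For a uniform tour of $X$, the mean of $\log(|X|/|Z_i|)$ is at most $|X|^{-1}\sum_{t\le|X|}\log(|X|/t)\le1$. Consequently,
$$H(Y_U)\le2\,\mathbb E\log\frac{|F|}{|Z_i|}\le2|U|\ell\log Q+2\le(|U|+1)\ell^2.\qquad\square$$

We shall construct, for each block $j$, a partition $\xi_j$ of $F$ that determines the word in that block. A *label* is a pair $\lambda=(j,X)$, where $X$ is a class of $\xi_j$. It has a block, a word, and a space $W(\lambda)=W(X)$. A tour *carries* $\lambda$ if it belongs to $X$.

A tuple of labels $(\lambda_1,\dots,\lambda_K)$ is *covered* if there are full sets $X,X'\subseteq F$ with two properties. First, for each $i$, every tour of $X\cup X'$ has the word of $\lambda_i$ in the block of $\lambda_i$. Second,
$$W(X)\cap W(X')\subseteq W(\lambda_1)+\dots+W(\lambda_K).\tag{3.3}$$

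**Lemma 3.3** *Let $0<\eta<1$, and let $K$ and $1/\eta$ be at most $\ell^{O(1)}$. The partitions $\xi_j$ can be chosen with $H(\xi_j)\le\ell^{O(1)}$ so that, for independent uniform $T\in F$ and blocks $j_1,\dots,j_K$, the tuple of labels $(j_i,\xi_{j_i}(T))$ is covered with probability at least $1-\eta$.*

**Proof:** Put $\theta=\lceil(2\ell^2+2K^4)/\eta\rceil$. Assign independent uniform blocks to $\theta^2$ indices, and let $S$ be the set of these blocks. Draw $\theta^3$ independent uniform $K$-tuples $\alpha_i$ of indices, and let $U_i\subseteq S$ be the set of blocks assigned to $\alpha_i$. Define
$$E_i=W(Y_{U_i}(T))\cap W(Y_S(T)).$$

Suppose that we pick a vector in $E_i\setminus\sum_{i'\ne i}E_{i'}$ for each $i$ for which one exists. These vectors are linearly independent, so there are at most $\dim W(Y_S(T))$ of them. By symmetry, (3.2) and Lemma 3.2,
$$\Pr\Big(E_1\not\subseteq\sum_{i\ge2}E_i\Big)\le\frac{(\theta^2+1)\ell^2}{\theta^3}.$$
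The tuple $\alpha_1$ has a repeated index with probability at most $K^2/\theta^2$. Some other $\alpha_i$ contains two different indices of $\alpha_1$ with probability at most $\theta^3K^4/\theta^4$. The union of these three events has probability at most $\eta$.

Fix all the $\alpha_i$, and the blocks assigned to indices outside $\alpha_1$, so that the conditional probability of the union is still at most $\eta$. In particular, the last two events do not occur. The blocks $j_1,\dots,j_K$ assigned to $\alpha_1$ remain independent and uniform. Each $U_i$ with $i\ge2$ consists of a fixed set $G_i$ and at most one of these blocks.

Let $\xi_j$ be the common refinement of $Y_{\{j\}}$ and all the partitions $Y_{G_i}$ and $Y_{G_i\cup\{j\}}$ with $i\ge2$. Its entropy is at most $2\theta^3(K+2)\ell^2$. Each $E_i$ with $i\ge2$ is contained in $W(\xi_j(T))$ for some $j\in\{j_1,\dots,j_K\}$. Outside the first event, we may therefore take $X=Y_{U_1}(T)$ and $X'=Y_S(T)$. □

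Next we condition on a few labels to make the others nearly independent. For entropy this device is familiar (e.g., see Raghavendra and Tan [10]). We apply it to dimension at the same time.

Given a nonempty $F'\subseteq F$, let $\pi$ be the law of $(j,\xi_j(T))$ for a uniform block $j$ and an independent uniform $T\in F'$. A tuple of labels is *good* if it is covered and some tour of $F'$ carries all its labels.

**Proposition 3.1** *Let $A>0$ be a constant, let $K\le\ell^A$, and let $\gamma$ be sufficiently small in terms of $A$. Then $F'$ and the $\xi_j$ can be chosen so that:*

*(i) $\log|F'|\ge\log|F_0|-2k\log q-N$.*

*(ii) A tuple of $K$ independent labels with law $\pi$ is good with probability at least $1-\ell^{-A}$.*

*(iii) There are a subspace $W_0\subseteq W(F')$ and a positive number $h\ge\mathbb E_\pi\dim W(\lambda)$ such that, for every subspace $L$,*
$$\pi\{\lambda:W(\lambda)\cap(W_0+L)\not\subseteq W_0\}\le\ell^{-A}\Big(1+\frac{\dim L}{h}\Big).$$

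**Proof:** Apply Lemma 3.3 with $\eta=\ell^{-A}/20$. Let $h_0=\ell^{O(1)}\ge1$ bound all the $H(\xi_j)$. Put $h=6h_0$ and $K'=\lceil h\ell^A\rceil$.

Let $\lambda_1,\lambda_2,\dots$ be the labels of one uniform $T\in F$ at independent uniform blocks. Define
$$a_i=H(\lambda_{i+1}\mid\lambda_1,\dots,\lambda_i),\qquad d_i=\mathbb E\Big[\dim\sum_{t\le i+1}W(\lambda_t)-\dim\sum_{t\le i}W(\lambda_t)\Big].$$
The labels are exchangeable, so both sequences are nonincreasing. Moreover, $\log m\le a_i\le\log m+h_0$ and $0\le d_i\le h_0$. Hence there is an $i\le\ell^{O(1)}$ with
$$K'(a_i-a_{i+K'})+K'(d_i-d_{i+K'})\le\eta^2.\tag{3.4}$$

Given $\lambda_1,\dots,\lambda_i$, the tour is uniform on the set $F'$ of tours carrying them. Put $W_0=\sum_{t\le i}W(\lambda_t)$. Consider five nonnegative functions of these $i$ labels.

1. The relative entropy from $\pi^{K'}$ of the law of the next $K'$ labels. By the chain rule and (3.4), its mean is at most $\eta^2$.
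2. The probability that the spaces of those labels are not linearly independent modulo $W_0$. Its mean is at most $K'd_i-\sum_{t=0}^{K'-1}d_{i+t}\le\eta^2$.
3. The probability that the next $K$ labels are not covered. Its mean is at most $\eta$.
4. The number $\log(|F|/|F'|)$. Its mean is at most $ih_0$.
5. The number $\mathbb E_\pi\dim W(\lambda)$. Its mean is at most $h_0$.

By Markov's inequality, we can fix the $i$ labels so that each quantity is at most six times the stated bound. Since $6ih_0\le N$ for small $\gamma$, (i) follows.

By Pinsker's inequality, replacing the next $K'$ labels by independent ones changes probabilities by at most $2\eta$. This proves (ii). It also shows that $K'$ independent labels have spaces independent modulo $W_0$, except with probability $8\eta$. When the spaces are independent, at most $\dim L$ of them have the property in (iii). Taking expectations bounds the probability in (iii) by $8\eta+\dim L/K'$. □

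## 4. Switches in a Large Family of Tours

Let $j$ and $w=w_1\cdots w_\ell$ be the block and word of a label with law $\pi$. In this section we assume that
$$\operatorname{def}(w\mid j)\le\delta J\ell,\tag{4.1}$$
where $\delta>0$ is a sufficiently small absolute constant. In the next two lemmas all laws and entropies are conditional on $j$.

For an interval $I$ of positions and $t\in I$, let $R_t^I$ be the law of $w_t$ given the letters of $I$ before $t$. Let $L_t^I$ be its law given the letters of $I$ after $t$. These are random probability vectors on $\Sigma$.

Suppose that $I$ has left and right halves $I_1,I_2$, each of length $\nu$. For $i=1,2$, let $R_i$ and $L_i$ be the averages of $R_t^{I_i}$ and $L_t^{I_i}$ over $t\in I_i$. Also put
$$R_2'=\frac1\nu\sum_{t\in I_2}R_t^I,\qquad L_1'=\frac1\nu\sum_{t\in I_1}L_t^I,\qquad\kappa=\frac{H(w_{I_1})+H(w_{I_2})-H(w_I)}{\nu}.$$

**Lemma 4.1** *We have $\mathbb E[H(R_2)-H(R_2')]\le2\kappa+\sqrt{2\kappa}$.*

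**Proof:** Denote the left side by $\Delta$. For each letter $u$, regard $R_t^{I_2}(u)$ and $R_t^I(u)$, $t\in I_2$, as step functions $f$ and $g$ on $[0,\nu]$. Let $\Phi$ and $\Gamma$ be their integrals from $0$. Almost surely $f>0$ wherever $g>0$. Write
$$\langle\,\cdot\,\rangle=\frac1\nu\,\mathbb E\sum_{u\in\Sigma}\int_0^\nu(\,\cdot\,),$$
with terms that have a zero factor taken to be zero.

Integration gives
$$\langle f\log\Phi\rangle=\log\nu-1-\mathbb EH(R_2),\qquad\langle g\log\Gamma\rangle=\log\nu-1-\mathbb EH(R_2').$$
On the step belonging to $t$, the function $\Phi$ is determined by the letters of $I_2$ before $t$. Given those letters, $g$ has mean $f$. Hence $\langle f\log\Phi\rangle=\langle g\log\Phi\rangle$, and so $\Delta=\langle g\log(\Gamma/\Phi)\rangle$. The chain rule gives $\kappa=\langle g\log(g/f)\rangle$.

The derivative of $\Gamma\log(\Gamma/\Phi)$ is $g\log(\Gamma/\Phi)+g-f\Gamma/\Phi$. This function starts at zero, and the sum over $u$ of its final values is $\nu$ times a relative entropy, hence nonnegative. Thus $\langle f\Gamma/\Phi\rangle\le\Delta+1$. Since $\langle g\rangle=1$, Jensen's inequality yields
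$$\Delta-\kappa=\Big\langle g\log\frac{f\Gamma}{g\Phi}\Big\rangle\le\log(1+\Delta).$$
For $\Delta\ge0$ we have $\Delta-\log(1+\Delta)\ge\Delta^2/(2+2\Delta)$, and the Lemma follows. □

From now on $I$ is random. Choose a level $i$ uniformly in $\{1,\dots,J\}$, and then a uniform dyadic interval of length $2^i$, independently of $(j,w)$.

**Lemma 4.2** *We have $\mathbb E\|L_1'-R_2'\|=O(\delta^{1/4})$.*

**Proof:** Let $d_i$ be the average deficiency per letter of the dyadic intervals of length $2^i$. Then $0\le d_0\le\dots\le d_J\le\delta J$. The average of $\kappa$ at level $i$ is $2(d_i-d_{i-1})$, so $\mathbb E\kappa\le2\delta$.

Let $e_i$ be the expected entropy of $|I|^{-1}\sum_{t\in I}R_t^I$ at level $i$. Then $e_0=\log Q-d_0$ and $e_J\le\log Q$. For $i\ge1$ this vector equals $(R_1+R_2')/2$. Summing the differences $e_i-e_{i-1}$ gives
$$\mathbb E\Big[H\Big(\frac{R_1+R_2'}2\Big)-\frac{H(R_1)+H(R_2)}2\Big]\le\delta.$$
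By Lemma 4.1, we may replace $H(R_2)$ by $H(R_2')$ at a cost of $O(\sqrt\delta)$. The expression in brackets is then at least $\|R_1-R_2'\|^2/2$, by Pinsker's inequality. The same argument applies to the reversed word. Hence
$$\mathbb E\|R_1-R_2'\|=O(\delta^{1/4}),\qquad\mathbb E\|L_2-L_1'\|=O(\delta^{1/4}).\tag{4.2}$$

Let $L_2''$ be the average, over $t\in I_2$, of the law of $w_t$ given $w_{I_1}$ and the letters of $I_2$ after $t$. By the chain rule, these laws have mean relative entropy $\kappa$ from the $L_t^{I_2}$. The same holds for $L_t^I$ and $L_t^{I_1}$, averaged over $t\in I_1$. Therefore
$$\mathbb E\|L_2''-L_2\|\le\sqrt\delta,\qquad\mathbb E\|L_1'-L_1\|\le\sqrt\delta.\tag{4.3}$$

The set $Z=\{u:L_1(u)>R_1(u)\}$ is determined by $w_{I_1}$. Consequently $\mathbb EL_2''(Z)=\mathbb ER_2'(Z)$, since each side is the probability that a random letter of $I_2$ lies in $Z$. It follows that
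$$\mathbb E\|L_1-R_1\|=\mathbb E[L_1(Z)-R_1(Z)]\le\mathbb E\|L_1-L_2''\|+\mathbb E\|R_2'-R_1\|.$$
The right side is $O(\delta^{1/4})$ by (4.2) and (4.3). The triangle inequality along $L_1',L_1,R_1,R_2'$ completes the proof. □

A *switch* consists of letters $a,u,b,c$, a nonempty word $P$, and three labels $\lambda^1,\lambda^0,\lambda^*$ of the same block. Their words must contain, respectively,
$$a\,u\,P\,b,\qquad c\,P\,u,\qquad P,$$
with $P$ occupying the same positions in all three.

**Proposition 4.1** *There is an absolute constant $C_1$ such that, with $D=\ell^{C_1}$, condition (4.1) implies the following. There is a random switch, in which the positions of $P$ are not random, such that for every label $\lambda$ and every value of $(a,b,c)$,*
$$\Pr(\lambda^1=\lambda,a,b,c)\le\frac{D\pi(\lambda)}{Q},\quad\Pr(\lambda^0=\lambda,a,b,c)\le\frac{D\pi(\lambda)}{Q^2},\quad\Pr(\lambda^*=\lambda,a,b,c)\le\frac{D\pi(\lambda)}{Q^3}.$$

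**Proof:** Given $(j,I,w)$, give $(s,t,u)\in I_1\times I_2\times\Sigma$ the weight
$$\frac{L_s^I(u)\,R_t^I(u)}{\nu^2\max\{L_1'(u),R_2'(u)\}},$$
with $0/0=0$. The total weight is $1-\|L_1'-R_2'\|$. The sum over $t$ is at most $L_s^I(u)/\nu$, and the sum over $s$ is at most $R_t^I(u)/\nu$.

Discard the cases in which $s$ is an endpoint of $I_1$. Their mean weight is at most $\mathbb E(2/\nu)\le4/J$. Draw $a$ from the law of the letter in position $s-1$, given that position $s$ contains $u$ and the later positions of $I$ contain the letters of $w$. By Lemma 4.2, the resulting measure on $(j,I,w,s,t,u,a)$ has mass at least $1/2$ when $\delta$ is small. Normalize it to a law $\Pr'$, and put
$$P=w_{s+1}\cdots w_{t-1},\qquad b=w_t,\qquad c=w_s,\qquad\vartheta=(j,s,t,P).$$

Write $\pi(P)$, $\pi(auPb)$ and $\pi(cPu)$ for the probabilities that a label has block $j$ and shows the indicated word, with $P$ in positions $s+1,\dots,t-1$. The bounds on the two sums give
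$$\Pr{}'(\vartheta,a,u,b)\le2\pi(auPb),\quad\Pr{}'(\vartheta,c,u)\le2\pi(cPu),\quad\Pr{}'(\vartheta)\le2\pi(P).\tag{4.4}$$

Under $\Pr'$, the law of $(j,I,w,s,u,a)$ is at most twice the law obtained by choosing $s$ uniformly and resampling positions $s-1,s$ given the later letters of $I$. Similarly, the law of $(j,I,w,t)$ is at most twice the law with $t$ uniform. The mean deficiency per letter of $I$ is at most $\delta J$. By (2.2), each of the following is therefore $O(J)$:
$$\operatorname{def}'(c\mid j,I,s,w_{I,>s}),\qquad\operatorname{def}'(b\mid j,I,t,w_{I,<t}),\qquad\operatorname{def}'(a,u\mid j,I,w,s).$$
Conditioning also on the other one of $s,t$ adds at most $\log\ell$. The chain rule now gives
$$\operatorname{def}'(a,u,b,c\mid\vartheta)=O(J).$$
The same bound holds for any of these four letters given $\vartheta$ and the rest, and for any pair of them. By (2.1) and Markov's inequality, there is $D_0=\ell^{O(1)}$ such that, with probability at least $1/2$, all of the following hold:
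$$\Pr{}'(c\mid\vartheta,a,u,b)\le\frac{D_0}{Q},\quad\Pr{}'(a,b\mid\vartheta,c,u)\le\frac{D_0}{Q^2},\quad\Pr{}'(a,u,b,c\mid\vartheta)\le\frac{D_0}{Q^4}.$$
Condition on this event, and then on the most likely value of $(s,t)$. By (4.4), the resulting law satisfies
$$\Pr(\vartheta,a,u,b,c)\le4\ell^2D_0\min\Big\{\frac{\pi(auPb)}{Q},\frac{\pi(cPu)}{Q^2},\frac{\pi(P)}{Q^4}\Big\}.$$

Finally, draw $\lambda^1,\lambda^0,\lambda^*$ from $\pi$ conditioned on the three respective events. The label $\lambda^1$ determines $(\vartheta,a,u,b)$, and $\lambda^0$ determines $(\vartheta,c,u)$. This gives the first two bounds. The third follows on summing over $u$. □

## 5. The Lower Bound

Let $n\le\ell$ be an integer. We first describe a network of *units*. Each unit has three *ports*, of types $a$, $b$ and $c$, and units may share ports of the same type.

A *setting* $\sigma$ gives each unit a value $0$, $1$ or $*$. A unit with value $1$ occupies its $a$-port and its $b$-port. With value $0$ it occupies its $c$-port, and with value $*$ it occupies nothing. A setting is *admissible* if no port is occupied twice.

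The units are $\alpha_{i,t}$ for $i\le n$ and $t\le4n$, together with $\beta_{ij}$ and $\omega_{ij}$ for distinct $i,j\le n$. There are $r\le6n^2$ of them. The shared ports are as follows.

- The units $\alpha_{i,t}$ and $\alpha_{i,t+1}$ share a port of type $b,c,a,c$ according as $t\equiv1,2,3,0\pmod4$.
- The units $\beta_{ij}$ and $\alpha_{i,4j-3}$ share their $a$-port.
- For $i<j$, the units $\beta_{ij},\beta_{ji},\omega_{ij}$ share their $b$-port, and $\omega_{ji}$ shares the $a$-port of $\beta_{ji}$.

For $y\in\{0,1\}^n$, let $\sigma_y$ give $\alpha_{i,t}$ the value $y_i$ for odd $t$ and $1-y_i$ for even $t$. For $i<j$, let it give $\beta_{ij},\beta_{ji},\omega_{ij},\omega_{ji}$ the respective values
$$1-y_i,\qquad y_i(1-y_j),\qquad y_iy_j,\qquad(1-y_i)(1-y_j).$$
Then $\sigma_y$ occupies each shared port exactly once.

In any admissible $0$–$1$ setting $\sigma$, the value $\sigma(\alpha_{i,1})=1$ forces the values along the $i$-th chain to alternate. It therefore forces every $\sigma(\beta_{ij})$ to be $0$. Consequently,
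$$1-\sigma(\beta_{ij})-\sigma(\beta_{ji})\ge\sigma(\alpha_{i,1})\,\sigma(\alpha_{j,1}),\tag{5.1}$$
with equality when $\sigma=\sigma_y$.

We shall realize the units by switches, assuming (4.1). Call a triple $(a,b,c)$ *heavy* if it has probability at least $1/(2Q^3)$ in Proposition 4.1. Heavy triples carry at least half the mass, and each has probability at most $D/Q^3$. Their density in $\Sigma^3$ is thus at least $1/(2D)$. Given a heavy triple, the laws of $\lambda^1,\lambda^0,\lambda^*$ are at most
$$2DQ^2\pi,\qquad2DQ\pi,\qquad2D\pi,\tag{5.2}$$
respectively.

**Lemma 5.1** *There is a random assignment $\phi$ of letters to ports that gives every unit a heavy triple, and under which any $i$ distinct ports receive prescribed letters with probability at most $(D_1/Q)^i$. Here $D_1=4r(2D)^{64}$.*

**Proof:** We use dependent random choice (see Fox and Sudakov [6]). The shared $b$-ports and $c$-ports group the units into *cells* of at most four units.

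Join $a\in\Sigma$ to $(b_1,\dots,b_4,c_1,\dots,c_4)\in\Sigma^8$ if all sixteen triples $(a,b_i,c_j)$ are heavy. By convexity, this bipartite graph has density at least $\rho=(2D)^{-16}$. Call a tuple of letters *poor* if it has fewer than $Q^8/D_1$ common neighbors.

Let $Z$ be the neighborhood of a uniform point of $\Sigma^8$. Then $\mathbb E|Z|^4\ge\rho^4Q^4$, while the expected number of poor quadruples in $Z^4$ is at most $Q^4/D_1=\rho^4Q^4/(4r)$. Hence some $Z$ satisfies
$$|Z|^4-2r\,\#\{\text{poor quadruples in }Z^4\}\ge\rho^4Q^4/2.$$
This $Z$ has at least $\rho Q/2$ elements, and at most a fraction $1/(2r)$ of its quadruples are poor. The latter bound also holds for shorter tuples.

Give the $a$-ports independent uniform letters of $Z$, conditioned on no cell receiving a poor tuple. This event has probability at least $1/2$. For each cell independently, choose a uniform common neighbor of its $a$-letters. Assign distinct coordinates of that neighbor to the distinct $b$-ports and $c$-ports of the cell.

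For $i\ge1$, any $i$ of the $a$-ports take prescribed values with probability at most $2|Z|^{-i}\le(D_1/Q)^i$. Given all the $a$-ports, any $i$ other ports of one cell do so with probability at most $D_1Q^{-i}$. □

Given $\phi$, draw a switch for each unit $g$ independently, conditioned on its triple. Denote its entries by $a_g,u_g,P_g,\lambda_g^1$, and so on.

Let $\sigma$ be admissible. Prescribing the label $\lambda_g^{\sigma(g)}$ prescribes $\phi$ on the ports occupied by $g$, and different units occupy different ports. Hence (5.2) and Lemma 5.1 give, for every set $G$ of units,
$$\Pr\big(\lambda_g^{\sigma(g)}=\lambda_g\text{ for all }g\in G\big)\le\prod_{g\in G}D_2\,\pi(\lambda_g),\qquad D_2=2DD_1^2.\tag{5.3}$$

Next we hide these labels among independent ones, as in the planting argument of Mossel, Niles-Weed, Sun and Zadik [9]. Take an array of independent labels with law $\pi$, having one row of length $B$ for each unit. Choose one uniform slot in each row. Let $\Lambda(\sigma)$ be the array obtained by writing $\lambda_g^{\sigma(g)}$ in the chosen slot of row $g$. The slots and the other entries are the same for all $\sigma$.

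Consider the likelihood ratio of $\Lambda(\sigma)$ with respect to $\pi^{rB}$. Its second moment is an average over two independent choices of slots. If these choices agree in exactly the rows $G$, their contribution is at most $D_2^{|G|}$, by (5.3). The second moment is therefore at most $(1+D_2/B)^r$. We can thus fix $B=\ell^{O(1)}$ so that
$$\big\|\operatorname{law}\Lambda(\sigma)-\pi^{rB}\big\|\le\frac1{100r}\quad\text{for every admissible }\sigma.\tag{5.4}$$

The exponents in $D$, $D_2$ and $B$ are absolute. We may therefore put $K=rB$, choose a sufficiently large absolute constant $A$, and finally fix $\gamma\le1/20$ as required by Proposition 3.1.

**Proposition 5.1** *Let $F'$ and $\pi$ be given by Proposition 3.1, and suppose that (4.1) holds. Then there are switches for the units, a set $\mathcal Y\subseteq\{0,1\}^n$ of size at least $2^{n-1}$, tours $T_y$ for $y\in\mathcal Y$, and full sets $X_1,\dots,X_s$ with $s=5r+2$, such that:*

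*(i) The switches lie in different blocks, and their letters agree at shared ports.*

*(ii) The tour $T_y$ contains $a_gu_gP_gb_g$ in the block of $g$ if $\sigma_y(g)=1$, and $c_gP_gu_g$ if $\sigma_y(g)=0$.*

*(iii) Every tour in every $X_i$ contains all the paths $P_g$.*

*(iv) $V(\{T_y:y\in\mathcal Y\})\subseteq V(X_1)+\dots+V(X_s)$.*

**Proof:** Let $\sigma^*$ give every unit the value $*$. For $o\in\{0,1\}$, let $\sigma_g^o$ differ from $\sigma^*$ only by giving $g$ the value $o$. These $2r+1$ settings are admissible.

By (5.4) and Proposition 3.1(ii), each admissible array fails to be good with probability at most $1/(50r)$. With probability at least $0.9$, therefore, these $2r+1$ arrays are all good, and so is $\Lambda(\sigma_y)$ for at least half of the $y$. Let $\mathcal Y$ be the set of such $y$. By (5.2), two switches lie in the same block with probability at most $2Dr^2/m=o(1)$.

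Let $O_g$ be the sum of the spaces of all entries of $\Lambda(\sigma^*)$ other than $\lambda_g^*$. We claim that, with probability $1-o(1)$,
$$\big(W(\lambda_g^*)+W(\lambda_g^o)\big)\cap O_g\subseteq W_0\quad\text{for all }g\text{ and }o\in\{0,1\}.\tag{5.5}$$
To see this, condition on $\phi$, the slots, and the switch of $g$. The other entries are then independent, with laws at most $2D\pi$. Start with $L=W(\lambda_g^*)+W(\lambda_g^o)$ and add their spaces to $L$ one at a time. If each new space meets $W_0+L$ only inside $W_0$, the required inclusion holds. By (5.3), the unconditional mean of $\dim L$ never exceeds $(K+1)D_2h$. By Proposition 3.1(iii), the probability that (5.5) fails is at most
$$2r\cdot K\cdot2D\,\ell^{-A}\big(1+(K+1)D_2\big),$$
which is $o(1)$ by the choice of $A$.

Fix an outcome with all these properties. Choose tours $T_y$ and $T_g^o$ in $F'$ that carry $\Lambda(\sigma_y)$ and $\Lambda(\sigma_g^o)$, respectively. For the $X_i$ take the $2(2r+1)$ full sets that cover the arrays $\Lambda(\sigma^*)$ and $\Lambda(\sigma_g^o)$, together with the $r$ sets $\{T_g^0,T_g^1\}$. Then (i)–(iii) hold.

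To prove (iv), let $f\in V(F)$ be orthogonal to every $V(X_i)$. By (3.3) for $\Lambda(\sigma^*)$, we can write $f$ as a sum with one term from the space of each entry. Let $f_g\in W(\lambda_g^*)$ be the term belonging to $\lambda_g^*$.

By (3.3) for $\Lambda(\sigma_g^o)$, there is $f_g^o\in W(\lambda_g^o)$ with $f-f_g^o\in O_g$. Since also $f-f_g\in O_g$, (5.5) gives $f_g-f_g^o\in W_0$. Thus $\langle f_g,\zeta(T)\rangle$ takes a single value $\psi_g(o)$ on the tours of $F'$ that carry $\lambda_g^o$. This holds for $o=*$ as well.

The remaining terms of $f$ belong to labels that occur in every array. Hence each $T\in F'$ carrying $\Lambda(\sigma)$ satisfies
$$\langle f,\zeta(T)\rangle=\text{constant}+\sum_g\psi_g(\sigma(g)).$$
Since $f$ is orthogonal to $\zeta(T_g^1)-\zeta(T_g^0)$, we have $\psi_g(1)=\psi_g(0)$ for every $g$. So $\langle f,\zeta(T_y)\rangle$ does not depend on $y$, which proves (iv). □

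The subtour constraints now turn the switches into exclusive-or gadgets, of the kind used in reductions to the Hamiltonian cycle problem.

**Lemma 5.2** *In the situation of Proposition 5.1, for every $S\subseteq\{1,\dots,n\}$ there is an affine function $G_S$ of the edge variables such that:*

*(i) $G_S(\chi_T)\ge0$ for every tour $T$.*

*(ii) $G_S(\chi_{T_y})=(1-\sum_{i\in S}y_i)^2$ for $y\in\mathcal Y$.*

*(iii) $G_S(\chi_T)=O(n^6)$ for every tour $T$ that contains all the $P_g$.*

*(iv) The absolute values of the coefficients of the variables sum to at most $N/2$.*

**Proof:** For words $w,w'$, let $x(w,w')$ be the variable of the edge joining the last city of $w$ to the first city of $w'$. Call an edge *forced* if it belongs to some $P_g$, joins the two cities of some $u_g$, or joins the two cities of the letter at a shared port.

A tour containing all the forced edges satisfies the following for each unit, whose subscript we omit:
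$$\begin{aligned}x(u,P)+x(P,u)&\le1,&x(a,u)+x(P,u)&\le1,\\ x(P,b)+x(P,u)&\le1,&x(c,P)+x(u,P)&\le1.\end{aligned}\tag{5.6}$$
The first inequality excludes a subtour on the cities of $u$ and $P$. The others are degree constraints at the first city of $u$, the last city of $P$, and the first city of $P$.

Let $\operatorname{pen}(x)$ be the sum of the $4r$ slacks in (5.6), plus $4r+1$ times the sum of $1-x_e$ over the forced edges $e$. On tours, pen is a nonnegative integer. It is zero exactly when all forced edges are present and (5.6) holds with equality. In that case each unit has a value
$$\tau(g):=x(u_g,P_g)=x(a_g,u_g)=x(P_g,b_g)=1-x(c_g,P_g)\in\{0,1\}.$$

This setting $\tau$ is admissible. Indeed, the sets of cities of the words $u_gP_g$ are pairwise disjoint, since they occur in different blocks of any $T_y$. Two units occupying one port would therefore attach two different edges to the same city of its letter. With the forced edge of that letter, this city would have degree three.

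Each $T_y$ has zero penalty and $\tau=\sigma_y$, because $\sigma_y$ occupies every shared port. Now regard $\tau(g)=x(u_g,P_g)$ as an edge variable, and put
$$G_S=1-\sum_{i\in S}\tau(\alpha_{i,1})+2\sum_{i<j,\ i,j\in S}\big(1-\tau(\beta_{ij})-\tau(\beta_{ji})\big)+n^2\operatorname{pen}.$$

On a tour with zero penalty, (5.1) gives $G_S\ge(1-\sum_{i\in S}\tau(\alpha_{i,1}))^2$, with equality for $T_y$. On any other tour, the last term is at least $n^2$ and the rest is at least $-n^2$. This proves (i) and (ii).

A tour containing all the $P_g$ misses $O(r)$ forced edges, so its penalty is $O(r^2)$. This proves (iii). Finally, the sum in (iv) is $O(n^2r^2\ell)=O(\ell^7)$. □

The main result follows.

**Theorem 5.1** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $N$ and all $M$ with $N\le M\le2^{N^{c_0}}$, every formulation of the $N$-city TSP with at most $M$ inequalities has*
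$$k\ge c_0\,\frac{N\log N}{\log\log M}$$
*integer variables.*

**Proof:** Put $n=\lceil C_2\log M\rceil$, where $C_2$ is a large absolute constant, and put $p=n^9$. If $c_0<\gamma$, then $n\le\ell$. Suppose that $k<c_0N\log N/\log\log M$.

There is a set $F_0$ of at least $p^{-k}(N-1)!/2$ tours whose vectors $z(v_T)$ are all congruent modulo $p$. After translating $z$ by an integer vector, we may write
$$z(v_T)=p\,\zeta(T),\qquad\zeta(T)\in\mathbb Z^k,\qquad T\in F_0.$$
Apply Proposition 3.1. A tour has fewer than $2\ell$ cities outside the blocks, so subadditivity of entropy and part (i) give
$$m\operatorname{def}(w\mid j)\le N\log N+2\ell\log N-\log|F'|\le3N+k\log(pq^2).$$
Here $\log(pq^2)=O(\log\log M)$, $m\ell\ge N/3$, and $J\ge\gamma\log N$. Thus (4.1) holds when $c_0$ is small enough, and Proposition 5.1 and Lemma 5.2 apply.

Let $\mathcal P'$ be the intersection of $\mathcal P$ with the affine hull of the points $v_{T_y}$, $y\in\mathcal Y$. We claim that
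$$G_S(x(v))<-2\quad\text{for some }S\text{ and some }v\in\mathcal P'.\tag{5.7}$$
Otherwise, by Farkas' lemma, each $G_S+2$ agrees on $\mathcal P'$ with a nonnegative combination of the constant $1$ and the slacks of the $M$ inequalities. The matrix with entries $(1-\sum_{i\in S}y_i)^2+2$, $y\in\mathcal Y$, then has nonnegative rank at most $M+1$. By the Sauer–Shelah lemma, $\mathcal Y$ shatters a set of at least $n/3$ coordinates. Theorem 2.2 then gives $M+1\ge2^{\Omega(n)}$, which is false for large $C_2$.

It remains to round $v$. Fix any $y\in\mathcal Y$. By Proposition 5.1(iv),
$$\Big(1-\frac sp\Big)z(v)=(p-s)\,\zeta(T_y)+e_1+\dots+e_s,\qquad e_i\in V(X_i).$$
Since $X_i$ is full, there is a point $v_i\in\operatorname{conv}\{v_T:T\in X_i\}$ for which $e_i+z(v_i)/p$ is integral. Therefore
$$v'=\Big(1-\frac sp\Big)v+\frac1p\sum_{i=1}^sv_i$$
lies in $\mathcal P$ and has $z(v')\in\mathbb Z^k$. That is, $v'$ is feasible.

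Recall that $s=O(n^2)$. By (5.7), Proposition 5.1(iii) and Lemma 5.2(iii),
$$G_S(x(v'))\le-2\Big(1-\frac sp\Big)+\frac sp\,O(n^6)<-1.$$
On the other hand, (F2) and parts (i) and (iv) of Lemma 5.2 give $G_S(x(v'))\ge-1/2$. This contradiction proves the Theorem. □

We return to the embedding of [4] with perturbation $\epsilon$. By Lemma 3.2 of that paper, the state-action frequency vector $\mathbf x(f)$ of a directed tour $f$ vanishes off the arcs of the tour. On those arcs its entries have the form $(1-\epsilon)^i/d(\epsilon)$, where $0\le i\le N-2$ and $d(\epsilon)=1+\sum_{t=0}^{N-2}(1-\epsilon)^t$.

**Corollary 5.1** *Let $N$ be large and $0<\epsilon\le1/(4N^2)$. Suppose that a mixed-integer linear system has at most $M$ inequalities, where $M+N^2\le2^{N^{c_0}}$, and that the convex hull of its solutions projects onto $\operatorname{conv}\{\mathbf x(f):f\text{ a tour}\}$. Then it has at least $c_0N\log N/\log\log(M+N^2)$ integer variables.*

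**Proof:** Each entry of $N\mathbf x(f)$ is within $2N\epsilon\le1/(2N)$ of the corresponding entry of the incidence vector of $f$. Each $\mathbf x(f)$ is a vertex of the convex hull, so it is the projection of a solution. Add edge variables $x_{\{i,j\}}$ and the fewer than $N^2$ inequalities expressing
$$|x_{\{i,j\}}-N(\mathbf x_{ij}+\mathbf x_{ji})|\le\frac1{2N}.$$
The enlarged system satisfies (F1) and (F2), so Theorem 5.1 applies. □

## 6. Practical Considerations

Let $k^*(N)$ be the least number of integer variables in a formulation with at most $N^d$ inequalities, for a fixed $d>4$. Theorem 5.1 and [3, Corollary 50] give
$$\Omega\Big(\frac{N\log N}{\log\log N}\Big)\le k^*(N)\le O(N\log N).$$
In particular, no polynomial-size formulation can make do with a bounded number of integer variables per city. This remains so if those variables record positions, visiting times, or geometrically discounted weights, and whatever continuous variables accompany them.

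**Remarks:**

1. We have not closed the remaining factor $\log\log N$. It enters through the modulus $p$ and through the factor $\log^3(2d)$ in Theorem 2.1.
2. The constant $c_0$ obtained here is very small, so the result is asymptotic.
3. The Theorem does not cover formulations whose constraints depend on the costs, or which only approximate the metric TSP within a constant factor.
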